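\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{\mathbb I}
\newcommand{\G}{\mathcal G}
\newcommand{\Gst}{\mathcal G^{\rm st}}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\sy}{{\rm s}}
\newcommand{\sk}{{\rm a}}
\newcommand{\eff}{{\rm eff}}
\newcommand{\prca}{{\rm rca}_1^+}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE\bf The parabolic G-closure of rotatable conductors,\\[.4em]
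up to an absolute constant}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}\small
\noindent{\bf Abstract.}
When the conductivity in the scalar heat equation is a control which may
oscillate in space and in time, relaxation requires the set of all effective
matrices, the parabolic G-closure. We compare it with the closed convex hull of
the static G-closure, taken jointly with the proportions, for any compact family
of symmetric, freely rotatable conductors in any dimension. The symmetric parts
of the effective matrices form exactly this hull. A nonsymmetric matrix $A$ with
symmetric part $A_\sy$ can be effective only if $A_\sy$ and $A^\top A_\sy^{-1}A$
lie in the hull. It is effective if they lie there after the first is divided,
and the second multiplied, by an absolute constant. In particular, every bounded
uniformly elliptic coefficient, symmetric or not, is a parabolic H-limit of
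scalar conductivities with two values, whose ratio is optimal up to a
dimensional factor. For symmetric materials with eigenvalues in
$[\alpha,\beta]$, the skew part has norm at most
$\frac12(\sqrt\beta-\sqrt\alpha)^2$. This is attained in dimensions $d\ge5$ when
all such materials are available.
\end{quote}

\section{Introduction}

Nonconvex optimal control problems often have no solution because minimizing
controls oscillate. One then looks for a compact, and if possible convex, set of
generalized controls to which the problem extends continuously. For parabolic
equations with controls in the lower-order terms, Roub\'\i\v cek \cite{Rou}
obtains such a set in two stages. The controls are first compactified in space,
and the resulting objects are then mixed by Young measures in time.

We ask what these two stages capture, and what they miss, when the control is
the conductivity in
\begin{equation}\label{heat}
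\partial_ty-\dv(A(t,x)\nabla y)=f .
\end{equation}
The first stage now produces static composites and the second takes their
arithmetic means. However, oscillations with length $\varepsilon$ and period
$\varepsilon^2$ interact, and they belong to neither stage.

The static theory is classical. Composites of symmetric materials are symmetric
\cite{Spa}. Marino and Spagnolo \cite{MS} showed that isotropic conductors
generate all symmetric ones, with a dimensional loss in the ellipticity bounds.
The set of all composites of given materials is called their G-closure. For two
isotropic conductors in given proportions it was found by Murat and Tartar
\cite{MT} and by Lurie and Cherkaev \cite{LC}.

For time-dependent coefficients, compactness and cell formulas are available
\cite{BLP,CS,DM,ZKO}, as well as small-contrast expansions \cite{AV} and
coarse-graining estimates \cite{ABM,Lau}. A two-phase design problem with one
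state equation was relaxed in \cite{MPP}, and optimality conditions were derived
in \cite{Lou}. G-closures in space-time were studied by Lurie \cite{Lur} for
hyperbolic equations. That modulation in time can destroy reciprocity is known;
see \cite{Tou} for higher-order effects in diffusion, and compare \cite{Dir},
where space-time homogenization gives a counterexample for symmetric parabolic
equations. To our knowledge, these works leave open which matrices can be
obtained from given materials.

Our aim is to reduce this question to the static one. Take any compact family of
symmetric positive definite conductors, each of which may be rotated freely.
Let $\G_\nu$ be the set of effective matrices of their space-time composites
with proportions $\nu$. Let $\HH_\nu$ be the set produced by the two stages,
i.e.\ the closure of the means of static composites whose proportions average to
$\nu$; the precise definition is in Section~\ref{sec-static}. Write $A_\sy$ for
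the symmetric part of $A$, assumed positive definite, and
$A^\sharp=A^\top A_\sy^{-1}A$. Theorem~\ref{main} states that $\HH_\nu$ is
exactly the set of symmetric matrices in $\G_\nu$, and that
\begin{equation}\label{intro}
C_*^{-1}A_\sy,\ C_*A^\sharp\in\HH_\nu
\quad\Longrightarrow\quad A\in\G_\nu
\quad\Longrightarrow\quad A_\sy,\ A^\sharp\in\HH_\nu .
\end{equation}
The constant $C_*$ does not depend on the materials, the proportions or the
dimension. Thus the interaction of space and time adds nothing to the symmetric
part, but at high contrast it creates skew parts of the largest order that the
energy permits. For example, switching between two suitable isotropic conductors
imitates stirring by any incompressible flow with a bounded stream function.

The first implication in \eqref{intro} is void if the contrast of the materials
is below $C_*^2$. We do not optimize $C_*$, and the exact range of skew parts for
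given materials remains open in general. The heat capacity is constant
throughout, and systems coupled in the principal part are not treated.

Section~\ref{sec-comp} collects the tools. The main construction is in
Section~\ref{sec-vortex}, and \eqref{intro} is proved in
Section~\ref{sec-static}. Section~\ref{sec-appl} gives consequences for control.
In Section~\ref{sec-exact} we allow all symmetric materials with eigenvalues in
$[\alpha,\beta]$ and describe exactly the action of the closure on $n$ applied
gradients, provided $d\ge2n+1$.

\section{Space-time composites and their effective matrices}\label{sec-comp}

For a square matrix $A$, let $A_\sy$ and $A_\sk$ be its symmetric and skew parts.
Symmetric and Hermitian matrices are ordered as quadratic forms, and a number
stands also for that multiple of the identity $\Id$. We write $|\cdot|$ for the
Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. If $A_\sy>0$,
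then
\[
A^\sharp:=A^\top A_\sy^{-1}A=\big((A^{-1})_\sy\big)^{-1}
=A_\sy+A_\sk^\top A_\sy^{-1}A_\sk\ \ge A_\sy .
\]
Both $A_\sy$ and $A^\sharp$ transform in the same way as $A$ under congruences
$A\mapsto LAL^\top$. For symmetric $S_0,S_1>0$ we use the Murat--Tartar class
\begin{align*}
\M(S_0,S_1)&:=\{A\in\R^{d\times d};\ A_\sy\ge S_0,\ A^\sharp\le S_1\}\\
&\phantom{:}=\{A;\ A\xi\cdot\xi\ge S_0\xi\cdot\xi\ \text{ and }\
A\xi\cdot\xi\ge S_1^{-1}A\xi\cdot A\xi\ \text{ for all }\xi\in\R^d\}.
\end{align*}
Its symmetric elements form the order interval $[S_0,S_1]$. We often use that
$(S,v)\mapsto S^{-1}v\cdot v$ is jointly convex for symmetric $S>0$.

A measurable field on $\R\times\R^d$ is called periodic if it has some period in
$t$ and some lattice of periods in $x$. Its mean is denoted by $\av\cdot$. Two
periodic, locally square integrable fields $E,J$ with values in $\R^{d\times n}$
are {\it compatible} if
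\[
E=\av E+\nabla w\qquad\text{and}\qquad\partial_tw=\dv J
\]
for a periodic $w=(w_1,\dots,w_n)\in L^2_{\rm loc}$. Gradient and divergence are
taken column by column.

Let $0<\alpha\le\beta$ and let $A$ be periodic with values in $\M(\alpha,\beta)$.
For each $\xi\in\R^d$ there is a unique compatible pair $(E,AE)$ with
$\av E=\xi$; this is the parabolic cell problem \cite{BLP}. The effective matrix
is defined by $A^\eff\xi=\av{AE}$. If $A$ does not depend on $t$, it is the usual
elliptic one. If $A$ does not depend on $x$, then $w=0$ and $A^\eff=\av A$. We
measure the failure of the relation $J=AE$ by
\[
D(A;E,J):=A_\sy^{-1}(J-AE):(J-AE).
\]
The next lemma is standard. Its last part is a form of the variational principles
for nonsymmetric and parabolic problems, cf.\ \cite{ABM,FP,Mil}.

\begin{lemma}\label{lem-basic}
Let $(E,J)$ be compatible and let $A$ be periodic with values in $\M(S_0,S_1)$.
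Then
\begin{enumerate}
\item[\rm(i)] $\av{E^\top J}_\sy=(\av E^\top\av J)_\sy$,
\item[\rm(ii)] $A^\eff\in\M(S_0,S_1)$,
\item[\rm(iii)] $D(A^\eff;\av E,\av J)\le\av{D(A;E,J)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Products with time derivatives are understood in the duality of $H^{-1}$ and
$H^1$. The matrix $\av{\nabla w_i\cdot J_j}=-\av{w_i\partial_tw_j}$ is skew by
periodicity, which gives (i). For the solution $E_\xi$ of the cell problem, (i)
says that $A^\eff\xi\cdot\xi=\av{AE_\xi\cdot E_\xi}$. Jensen's inequality now
gives (ii).

For (iii) we may take $n=1$. Given $\eta\in\R^d$, let $E'=\eta+\nabla w'$ solve
the backward cell problem $-\partial_tw'=\dv(A^\top E')$. Since
$\av{w'\partial_tw}+\av{w\partial_tw'}=0$, we have
\[
\av{E'\cdot(J-AE)}=\eta\cdot\av J-\av{A^\top E'}\cdot\av E .
\]
Applied to the pairs $(E_\xi,AE_\xi)$, this shows
$\av{A^\top E'}=(A^\eff)^\top\eta$. As in (i), it follows that
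$\av{A_\sy E'\cdot E'}=A^\eff_\sy\eta\cdot\eta$. By the Cauchy--Schwarz
inequality,
\[
\eta\cdot\big(\av J-A^\eff\av E\big)
\le(A^\eff_\sy\eta\cdot\eta)^{1/2}\av{D(A;E,J)}^{1/2}.
\]
Choose $\eta=(A^\eff_\sy)^{-1}(\av J-A^\eff\av E)$.
\end{proof}

Let $I=(0,T)$, let $\varOmega\subset\R^d$ be bounded and open, and put
$Q=I\times\varOmega$. A sequence $A_k:Q\to\M(\alpha,\beta)$ {\it H-converges} to
$A$ if, for all $f\in L^2(I;H^{-1}(\varOmega))$ and all initial data in
$L^2(\varOmega)$, the solutions of \eqref{heat} with zero boundary values satisfy
$y_k\rightharpoonup y$ in $L^2(I;H^1_0(\varOmega))$ and
$A_k\nabla y_k\rightharpoonup A\nabla y$ in $L^2$. We use the following known
facts, see \cite{AV,BLP,DM,ZKO}.
\begin{enumerate}
\item[(H1)] The measurable fields $Q\to\M(\alpha,\beta)$ form a compact
metrizable space under H-convergence. Convergence a.e.\ implies H-convergence.
\item[(H2)] H-convergence passes to subcylinders. Moreover, the fluxes
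$A_k\nabla y_k$ converge weakly to $A\nabla y$ for any solutions
$y_k\rightharpoonup y$ in $L^2(I;H^1(\varOmega))$ with a fixed $f$, whatever
their initial and boundary values.
\item[(H3)] If $A$ is periodic, then $A(t/\varepsilon^2,x/\varepsilon)$
H-converges to $A^\eff$ as $\varepsilon\to0$.
\end{enumerate}

To record proportions, let $B$ be a compact metric space of labels, and let
$\prca(B)$ be the set of probability measures on $B$ with the weak* topology.
For a nonempty compact set $K\subset\prca(B)\times\M(\alpha,\beta)$ we define the
{\it parabolic G-closure}
\[
\G(K):=\text{the closure of }\
\big\{(\av\nu,A^\eff);\ (\nu,A)\text{ is periodic with values in }K\big\}.
\]
The static closure $\Gst(K)$ is defined in the same way with fields independent
of $t$. If $B$ is a point, we omit $\nu$ and regard $K$ as a set of matrices.
Fields $(\nu_k,A_k)$ on $Q$ are said to converge if $\nu_k$ converges weakly* as
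a Young measure and $A_k$ H-converges.

The following lemma adapts the usual localization argument for G-closures,
cf.\ \cite{All,Rai}. We claim no novelty for it.

\begin{lemma}\label{lem-closure}
\begin{enumerate}
\item[\rm(i)] The closure of the set of $K$-valued fields on $Q$ is the set of
$\G(K)$-valued fields.
\item[\rm(ii)] $\G(\G(K))=\G(K)$, and $\G(K)$ is convex.
\item[\rm(iii)] For sets of matrices, $\G(LKL^\top)=L\,\G(K)L^\top$ if $L$ is
invertible, and $\G(K_1)\oplus\G(K_2)\subset\G(K_1\oplus K_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (H3), constants from $\G(K)$ belong to the closure. By (H1) and (H2), so do
$\G(K)$-valued fields which are constant on the boxes of a finite grid. Every
measurable $\G(K)$-valued field is an a.e.\ limit of these.

Conversely, let $(\nu,A)$ be in the closure. Consider a Lebesgue point, with
respect to parabolic cylinders, of $A$ and of $\int_Bg\dd\nu$ for all $g$ in a
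countable dense subset of $C(B)$. Let $(\nu_0,A_0)$ be the value there. Parabolic
blow-up, (H1) and (H2) give $K$-valued fields $(\nu_k,A_k)$ on $(0,1)^{1+d}$
converging to the constant $(\nu_0,A_0)$. Extend them periodically, and let
$\xi+\nabla w_k$ solve the cell problems, with $\av{w_k}=0$. A subsequence of
$w_k$ converges weakly in $L^2(H^1)$ to a periodic $w$. By (H2),
$A_k^\eff\xi\to\av{A_0(\xi+\nabla w)}=A_0\xi$. Hence $(\nu_0,A_0)\in\G(K)$, and
(i) is proved.

By (i), the $\G(K)$-valued fields form a closed set. Applying (i) to $\G(K)$ thus
gives $\G(\G(K))=\G(K)$. Fields depending only on $t$ then give convexity. For
(iii), use the fields $LA(t,L^{-1}x)L^\top$ and $A_1(t,x')\oplus A_2(t,x'')$.
In the second case, first make the time periods equal by a parabolic rescaling.
\end{proof}

This proof also shows that $\G(K)$ does not change if we admit only the lattice
$\Z^d$ of one fixed orthonormal frame. The same argument with elliptic
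H-convergence gives this for $\Gst(K)$.

For a compact set $K\subset\M(\alpha,\beta)$, put
\[
F_K(E,J):=\min_{A\in\G(K)}D(A;E,J),\qquad E,J\in\R^{d\times n}.
\]
This function is continuous and nonnegative. It vanishes exactly when $J=AE$ for
some $A\in\G(K)$. For every compatible pair,
\begin{equation}\label{jensen}
F_K(\av E,\av J)\le\av{F_K(E,J)} .
\end{equation}
Indeed, choose a measurable periodic field $A$ of pointwise minimizers. Then
$A^\eff\in\G(K)$ by Lemma~\ref{lem-closure}(ii), and Lemma~\ref{lem-basic}(iii)
applies.

\begin{example}[{\sl A travelling wave}]\label{ex-wave}
Let $d=2$, $\phi=x_1+t$, and for small $\varepsilon>0$ put
\[
A_{11}=\frac{1+\varepsilon\sin\phi}{1+\varepsilon\cos\phi},\qquad
A_{12}=A_{21}=\varepsilon\cos\phi+\varepsilon A_{11}\sin\phi,\qquad A_{22}=1 .
\]
This field is symmetric and equals $\Id+O(\varepsilon)$. The cell problems for
$e_1$ and $e_2$ are solved by $w_1=\varepsilon\sin\phi$ and
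$w_2=\varepsilon\cos\phi$, because the first components of the fluxes are
$1+\varepsilon\sin\phi$ and $\varepsilon\cos\phi$. Hence $A^\eff_{12}=0$, while
$A^\eff_{21}=\av{A_{21}(1+\varepsilon\cos\phi)}=\varepsilon^2$.
\end{example}

\section{Skew parts produced by moving vortices}\label{sec-vortex}

Let $R=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$. In the plane
we want symmetric materials to carry the skew flux $J=\psi RE$ for two
temperatures at once. Where the two gradients are parallel, this is cheap: it
suffices to conduct well along the common isotherms. But the determinant of the
two gradients has mean one, so they cannot be parallel everywhere. We concentrate
the determinant in small vortex cores. We then move the cores in such a way that
$\psi$ almost vanishes on them, although its mean does not vanish.

\begin{lemma}\label{lem-vortex}
There are bounded periodic fields $E:\R\times\R^2\to\R^{2\times2}$ and
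$\psi:\R\times\R^2\to\R$ such that $(E,\psi RE)$ is compatible and, with
$N:=\{\det E\ne0\}$,
\[
\av E=\Id,\qquad\av{\psi RE}=R,\qquad
|\psi|\le1\ \text{ on }N,\qquad\av{1_N|\psi|\,|E|^2}\le1 .
\]
\end{lemma}

\begin{proof}
{\it Step 1: a closed area-preserving motion.} Define $Y=Y(t,x)$ and $\psi_0$ by
\begin{gather*}
Y_1=x_1+\sin t\,\cos x_2,\qquad Y_2=x_2+\cos t\,\cos Y_1,\\
\psi_0=\cos t\,\big(\sin x_2+\sin(\cos t)\big)+\sin t\,\sin Y_1 .
\end{gather*}
The functions $Y-x$ and $\psi_0$ are $2\pi$-periodic in all three variables. The
map $Y(t,\cdot)$ is a composition of two shears, so it preserves area. Its
inverse $X(t,\cdot)$ is
\[
X_2=z_2-\cos t\,\cos z_1,\qquad X_1=z_1-\sin t\,\cos X_2 .
\]
Write $\{u,v\}=\partial_1u\,\partial_2v-\partial_2u\,\partial_1v
=\dv(vR\nabla u)$. We have $\{Y_1,x_2\}=1$, $\{Y_2,Y_1\}=-1$ and
$\{Y_2,x_2\}=-\cos t\sin Y_1$. Therefore
\begin{equation}\label{transport}
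\begin{aligned}
\{Y_1,\psi_0\}&=\cos t\,\cos x_2=\partial_tY_1,\\
\{Y_2,\psi_0\}&=-\cos^2t\,\cos x_2\,\sin Y_1-\sin t\,\cos Y_1=\partial_tY_2 .
\end{aligned}
\end{equation}
Equivalently, $\partial_tX=R\nabla\psi_0(t,X)$. The formulas also give
\begin{equation}\label{gauge}
\psi_0(t,X(t,0))=0\quad\text{for all }t,\qquad
\gamma:=\av{\psi_0}=\av{\cos t\,\sin(\cos t)}>0 .
\end{equation}

{\it Step 2: the vortex.} Let $0<\varepsilon<1$. On $[-\pi,\pi]^2$ put
\[
W(z)=\frac{\pi z}{\max(|z_1|,|z_2|,\varepsilon)} .
\]
Since $W(z)=z$ on the boundary of the square, $W$ extends to a Lipschitz map of
$\R^2$ with $W(z)-z$ periodic. Let $u=W\circ Y$, $w=u-x$ and $E=\nabla u$. Then
$\av E=\Id$. By \eqref{transport} and the chain rule,
$\partial_tw_i=\{u_i,\psi_0\}=\dv(\psi_0R\nabla u_i)$. Thus $(E,\psi_0RE)$ is
compatible.

Outside the core $[-\varepsilon,\varepsilon]^2$, the map $W$ is homogeneous of
degree zero in the square, so $\det\nabla W=0$ there. Hence, on $N$, the point
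$Y$ lies in the core modulo $2\pi\Z^2$. The set $N$ therefore has volume fraction
at most $\varepsilon^2$. On $N$ we have $|E|\le c/\varepsilon$ and, by
\eqref{gauge}, $|\psi_0|\le c\varepsilon$, with $c$ independent of $\varepsilon$.
Consequently
\begin{equation}\label{small}
\sup_N|\psi_0|+\av{1_N|\psi_0|\,|E|^2}=O(\varepsilon).
\end{equation}

{\it Step 3: the mean flux.} Integrate by parts and substitute $x=X(t,z)$. The
function $W(z)-z$ does not depend on $t$, and $\partial_tX$ has zero time
average. Hence
\[
\av{\psi_0R\nabla w_i}=-\av{w_iR\nabla\psi_0}
=\av{(X_i-W_i(z))\,\partial_tX}=\av{(X_i-z_i)\,\partial_tX}.
\]
The matrix $\av{(X_i-z_i)\partial_tX_j}$ is skew, by integration by parts in $t$.
Its entry $(1,2)$ is $-\av{\sin^2t\,\cos z_1\cos X_2}$, which vanishes upon
integration in $z_2$. Thus $\av{\psi_0RE}=\gamma R$ for every $\varepsilon$.

Finally, for $h>0$,
\begin{equation}\label{speed}
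(E,J)\text{ compatible}\quad\Longrightarrow\quad
\big(E(ht,x),\,hJ(ht,x)\big)\text{ compatible}.
\end{equation}
Apply this with $h=1/\gamma$, and fix $\varepsilon$ so small that the left side
of \eqref{small} is at most $\gamma$.
\end{proof}

The cores still require a skew response, but a much weaker one. It is supplied by
the closure itself, and mixing in time makes its cost small enough to be absorbed.

\begin{proposition}[Nonsymmetric media from symmetric ones]\label{prop-skew}
There is an absolute constant $C_*$ such that, in every dimension, every matrix
$A$ with $A_\sy>0$ satisfies
\begin{equation}\label{core}
A\in\G\big([C_*^{-1}A_\sy,\,C_*A^\sharp]\big).
\end{equation}
Consequently, for all symmetric $0<S_0\le S_1$,
\[
\M(C_*S_0,\,C_*^{-1}S_1)\ \subset\ \G([S_0,S_1])\ \subset\ \M(S_0,S_1).
\]
\end{proposition}

\begin{proof}
{\it Step 1: the cost of a skew flux.} Let $d=n=2$, $K=[\alpha,\beta]$ and
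$\Phi(h):=\frac12F_K(\Id,hR)$, which is finite for all $h\in\R$. The set $\G(K)$
and the function $A\mapsto D(A;\Id,hR)$ are convex and invariant under
$A\mapsto RAR^\top$. Since $\frac12(A+RAR^\top)$ has the form $s\Id+kR$,
\begin{equation}\label{Phi}
\Phi(h)=\min\Big\{s+\frac{(h-k)^2}{s};\ \ s\Id+kR\in\G(K)\Big\}.
\end{equation}
Here a jointly convex function is minimized over a convex set, so $\Phi$ is
convex. Conjugation by a reflection shows that $\Phi$ is even. Also
$\Phi(0)\le\alpha$. Hence
\begin{equation}\label{dilute}
\Phi(\sigma h)\le\alpha+|\sigma|\,\Phi(h)\qquad\text{for }|\sigma|\le1 .
\end{equation}
For $E\in\R^{2\times2}$ and $h\in\R$ we have
\begin{equation}\label{pointwise}
F_K(E,hRE)\le
\begin{cases}
\Phi(h)\,|E|^2&\text{always},\\
(\alpha+h^2/\beta)\,|E|^2&\text{if }\det E=0 .
\end{cases}
\end{equation}
For the first bound, insert a minimizer from \eqref{Phi} into $D$. For the
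second, the columns of $E$ are multiples of a unit vector $e$, and we insert
$A=\alpha\,e\otimes e+\beta\,Re\otimes Re$.

Now let $h>0$ and take $E,\psi$ from Lemma~\ref{lem-vortex}. Apply \eqref{jensen}
to the pair $(E,h\psi RE)$, rescaled in time as in \eqref{speed}. Use the second
bound of \eqref{pointwise} outside $N$, and the first together with
\eqref{dilute} on $N$. This gives
\[
2\Phi(h)\le\av{F_K(E,h\psi RE)}
\le\av{(\alpha+h^2\psi^2/\beta)\,|E|^2}+\Phi(h)\,\av{1_N|\psi|\,|E|^2}.
\]
The last term is at most $\Phi(h)$. Therefore
\begin{equation}\label{cost}
\Phi(h)\le C_0\Big(\alpha+\frac{h^2}{\beta}\Big),\qquad
C_0:=\av{(1+\psi^2)|E|^2}\ge2 .
\end{equation}
The number $C_0$ does not depend on $\alpha$, $\beta$ or $h$. Put $C_*=6C_0$.

{\it Step 2: the matrix $\Id+hR$ with $h\ge0$.} Its symmetric part is $\Id$, and
$(\Id+hR)^\sharp=(1+h^2)\Id$. So we take $\alpha=1/C_*$ and $\beta=C_*(1+h^2)$.
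Since $(2h+1)^2\le5(1+h^2)$, estimate \eqref{cost} gives $\Phi(2h+1)\le1$. By
\eqref{Phi}, the set $\G(K)$ contains some $s\Id+kR$ with $0<s\le1$ and
$(2h+1-k)^2\le s(1-s)\le\frac14$. Then $\vartheta:=h/k\in[0,\frac12)$ and
\[
\Id+hR=\vartheta\,(s\Id+kR)+(1-\vartheta)\,s'\Id,\qquad
s'=\frac{1-\vartheta s}{1-\vartheta}\in[1,2]\subset[\alpha,\beta].
\]
By convexity, $\Id+hR\in\G(K)$.

{\it Step 3: the general case.} By the real normal form of skew matrices, $A$ is
congruent to a direct sum of blocks $\Id+h_jR$ with $h_j\ge0$ and, for odd $d$,
one block equal to $1$. Thus \eqref{core} follows from Step~2 and
Lemma~\ref{lem-closure}(iii), with the same $C_*$. The first inclusion of the
proposition follows from \eqref{core}, and the second from
Lemma~\ref{lem-basic}(ii).
\end{proof}

\section{Static composites mixed in time}\label{sec-static}

Let $\Lambda$ be a continuous map from $B$ to the symmetric positive definite
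$d\times d$ matrices, with eigenvalues $\lambda_1(b)\ge\dots\ge\lambda_d(b)$.
Each material may be rotated, and its proportion is counted regardless of the
orientation. We thus put
\[
K_\Lambda:=\{(\delta_b,\,O\Lambda(b)O^\top);\ b\in B,\ O\in O(d)\},\qquad
\G:=\G(K_\Lambda),\qquad\HH:=\overline{\rm co}\,\Gst(K_\Lambda).
\]
The sections of $\G$ and $\HH$ over $\nu\in\prca(B)$ are denoted by $\G_\nu$ and
$\HH_\nu$. The matrices in $\HH_\nu$ are symmetric, and $\HH\subset\G$ by
Lemma~\ref{lem-closure}(ii).

We first show that $\HH_\nu$ is bounded from above only by the elementary
inequalities
\begin{equation}\label{fan}
\sum_{j=1}^l\lambda_j(S)\le\sum_{j=1}^l\int_B\lambda_j(b)\,\nu({\rm d}b),
\qquad l=1,\dots,d,
\end{equation}
where $\lambda_1(S)\ge\dots\ge\lambda_d(S)$ are the eigenvalues of $S$. By Ky
Fan's principle, the left side is the largest trace of $S$ on an $l$-dimensional
subspace. In particular it is convex and monotone in $S$. The proof below cuts a
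composite into slices, a device which goes back at least to \cite{CP}, and then
uses the slices one after another in time.

\begin{lemma}\label{lem-slice}
Let $S$ be symmetric and satisfy \eqref{fan}. If $S\ge S_0$ for some
$S_0\in\HH_\nu$, then $S\in\HH_\nu$.
\end{lemma}

\begin{proof}
Fix $g\in C(B)$ and a symmetric matrix $M$. Let $\mu$ be the minimum of
$\int g\dd\tilde\nu+M:\tilde S$ over $(\tilde\nu,\tilde S)\in\HH$. By the
Hahn--Banach theorem, it suffices to show that $\mu\le\int g\dd\nu+M:S$.

Choose orthonormal coordinates $x=(x',x'')\in\R^k\times\R^l$ in which
\[
M=M'\oplus\diag(-m_1,\dots,-m_l),\qquad M'\ge0,\qquad m_1\ge\dots\ge m_l>0 .
\]
One of the two blocks may be absent. A prime on a $d\times d$ matrix denotes its
upper left $k\times k$ block. Put $\hat g=g-\sum_{j\le l}m_j\lambda_j$. We claim
that
\begin{equation}\label{claim}
\mu\le\int_B\hat g\dd\tilde\nu+M':\tilde S'\qquad
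\text{for all }(\tilde\nu,\tilde S)\in\HH .
\end{equation}
This implies the lemma. Indeed, $M':S_0'\le M':S'$. Moreover, Ky Fan's principle,
\eqref{fan} and summation by parts give
$\sum_jm_jS_{k+j,k+j}\le\sum_jm_j\int\lambda_j\dd\nu$. Hence the right side of
\eqref{claim} at $(\nu,S_0)$ is at most $\int g\dd\nu+M:S$.

The right side of \eqref{claim} is affine and continuous. So we may assume that
$(\tilde\nu,\tilde S)$ comes from a static $\Z^d$-periodic field
$(\delta_{b(x)},A(x))\in K_\Lambda$. Let $\hat A:=((A^{-1})')^{-1}$ be the Schur
complement, so that $\hat A\xi'\cdot\xi'=\min_{\xi''}A\xi\cdot\xi$. By Cauchy's
interlacing theorem for $A^{-1}$, the $j$-th smallest eigenvalue of $\hat A$ is at
least the $j$-th smallest eigenvalue of $A$. By lowering the eigenvalues of
$\hat A(x)$, we obtain a measurable symmetric field $P(x)\le\hat A(x)$ with
eigenvalues $\lambda_{l+1}(b(x)),\dots,\lambda_d(b(x))$.

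Freeze $x''$. The field
\[
(z',z'')\ \mapsto\ P(z',x'')\oplus\diag(\lambda_1,\dots,\lambda_l)\big(b(z',x'')\big)
\]
is a static arrangement of rotated copies of the materials $b(z',x'')$. It does
not depend on $z''$. Its effective matrix is therefore the direct sum of the
effective matrix $P^\eff(x'')$ of $P(\cdot,x'')$ and the mean of the second
block. By the definition of $\mu$,
\begin{equation}\label{slice}
\mu\le\int_{(0,1)^k}\hat g(b(x',x''))\dd x'+M':P^\eff(x'').
\end{equation}
Let $\xi=(\xi',0)$ and let $\xi+\nabla w$ solve the cell problem for $A$. Using
$w(\cdot,x'')$ in Dirichlet's principle on each slice, we get
\[
\int_{(0,1)^l}P^\eff(x'')\xi'\cdot\xi'\dd x''
\le\av{P(\xi'+\nabla'w)\cdot(\xi'+\nabla'w)}
\le\av{A(\xi+\nabla w)\cdot(\xi+\nabla w)}=\tilde S'\xi'\cdot\xi' .
\]
Since $M'\ge0$, integration of \eqref{slice} in $x''$ yields \eqref{claim}.
\end{proof}

\begin{theorem}[The parabolic G-closure of rotatable conductors]\label{main}
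Let $d\ge1$, let $B$ and $\Lambda$ be as above, let $\nu\in\prca(B)$, and let
$C_*$ be the absolute constant from Proposition~\ref{prop-skew}. Then:
\begin{enumerate}
\item The set of symmetric matrices in $\G_\nu$ and the set
$\{A_\sy;\ A\in\G_\nu\}$ are both equal to $\HH_\nu$.
\item If $A\in\G_\nu$, then $A_\sy\in\HH_\nu$ and $A^\sharp\in\HH_\nu$.
\item If $C_*^{-1}A_\sy\in\HH_\nu$ and $C_*A^\sharp\in\HH_\nu$, then $A\in\G_\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with assertion 2. Since $\HH$ is closed, it suffices to consider a
periodic field $(\delta_b,A)$ with values in $K_\Lambda$ and with
$\av{\delta_b}=\nu$. Freezing $t$ gives a static composite, and hence a point of
$\Gst(K_\Lambda)$ which depends measurably on $t$. The time average of these
points is some $(\nu,S_0)\in\HH$.

Let $(E,J)$ solve the parabolic cell problem for $\xi$. By
Lemma~\ref{lem-basic}(i),
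\[
A^\eff\xi\cdot\xi=\av{AE\cdot E}=\av{A^{-1}J\cdot J}.
\]
By Dirichlet's principle at each time, the middle term is at least
$S_0\xi\cdot\xi$. By joint convexity, the last term is at least
$\av A^{-1}\av J\cdot\av J$. Therefore
\begin{equation}\label{chain}
S_0\ \le\ A^\eff_\sy\ \le\ (A^\eff)^\sharp\ \le\ \av A .
\end{equation}
The matrix $\av A$ satisfies \eqref{fan} by convexity, and so do the smaller
matrices in \eqref{chain}. Lemma~\ref{lem-slice} now gives assertion 2. Together
with $\HH\subset\G$, this gives assertion 1.

By \eqref{chain} and continuity, every element of $\HH_\nu\subset\G_\nu$
satisfies \eqref{fan}. By Lemma~\ref{lem-slice}, the set $\HH_\nu$ thus contains
the order interval between any two of its elements. Under the hypothesis of
assertion 3, the set $K:=\{\nu\}\times[C_*^{-1}A_\sy,C_*A^\sharp]$ is therefore
contained in $\G$. By Proposition~\ref{prop-skew} and
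Lemma~\ref{lem-closure}(ii), $(\nu,A)\in\G(K)\subset\G$.
\end{proof}

For isotropic materials the result can be stated without reference to the static
closure.

\begin{corollary}[Any number of isotropic conductors]\label{cor-iso}
Let $B\subset(0,\infty)$ be compact and $\Lambda(b)=b\,\Id$. Let
$a_-=(\int b^{-1}\dd\nu)^{-1}$ and $a_+=\int b\dd\nu$. Then
\[
\M(d^2C_*a_-,\ a_+/C_*)\ \subset\ \G_\nu\ \subset\ \M(a_-,a_+).
\]
\end{corollary}

\begin{proof}
The second inclusion follows from \eqref{chain} and
$\av{b|E|^2}\ge\av{b^{-1}}^{-1}|\av E|^2$. For the first, by Theorem~\ref{main}
and Lemma~\ref{lem-slice}, it suffices to find a static composite $S_0\le d^2a_-$
with proportions $\nu$.

In the cell $[-1,1]^d$, let $b$ be a nonincreasing function of $r=\max_i|x_i|$
with distribution $\nu$. By cubic symmetry, $S_0$ is a multiple of $\Id$. The
function $\rho(r)=d\,a_-\int_0^rs^{d-1}b(s)^{-1}\dd s$ is convex, with
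$\rho(0)=0$ and $\rho(1)=1$. Hence $v=x_1\rho(r)/r$ equals $x_1$ on the boundary
of the cell, and
\[
|\nabla v|\le\frac\rho r+\Big(\rho'-\frac\rho r\Big)=\rho'\le\frac{d\,a_-}{b}.
\]
Dirichlet's principle gives $S_0\le\av{b|\nabla v|^2}\le d^2a_-$.
\end{proof}

\begin{corollary}[Two isotropic conductors]\label{cor-two}
Let the conductivities $0<\alpha<\beta$ be used in proportions $1-\theta$ and
$\theta\in(0,1)$. A symmetric matrix $S$ is the symmetric part of an element of
$\G_\nu$ if and only if
\begin{equation}\label{two}
\alpha<S\le\alpha+\theta(\beta-\alpha)\qquad\text{and}\qquad
\theta\,\tr(S-\alpha)^{-1}\le\frac d{\beta-\alpha}+\frac{1-\theta}\alpha .
\end{equation}
\end{corollary}

\begin{proof}
We use two facts from the static theory \cite{LC,MT}, see also
\cite[Sect.\,2.2]{All}. Every static composite satisfies \eqref{two}. Every
symmetric matrix satisfying \eqref{two} with equality in the trace bound is a
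sequential laminate with these proportions.

After multiplication by $\theta$, the trace bound has a left side convex in
$(\theta,S)$ and a concave right side. So \eqref{two} defines a convex set of
pairs $(\theta,S)$, whose closure adds only the two pure materials. Hence
\eqref{two} holds on $\HH_\nu$. Conversely, let $S$ satisfy \eqref{two}. For some
$\sigma\in(0,1]$, the matrix $S_0=\alpha+\sigma(S-\alpha)\le S$ gives equality in
the trace bound. Lemma~\ref{lem-slice} shows that $S\in\HH_\nu$. It remains to
apply Theorem~\ref{main}.
\end{proof}

Of the two classical trace bounds, the lower one thus survives every modulation
in time, and the upper one disappears.

\section{Application: control in the coefficients}\label{sec-appl}

We first state a parabolic counterpart of the theorem of Marino and Spagnolo. In
contrast to the static case, the target need not be symmetric.

\begin{corollary}[Stirring by switching]\label{cor-stir}
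Every measurable field $A:Q\to\M(\alpha,\beta)$ is the H-limit of scalar
conductivities $a_k(t,x)\Id$ which take only the two values $\alpha/(2d^2C_*)$
and $2C_*\beta$.
\end{corollary}

\begin{proof}
In equal proportions, these two values have $a_-\le\alpha/(d^2C_*)$ and
$a_+\ge C_*\beta$. Apply Corollary~\ref{cor-iso} and Lemma~\ref{lem-closure}(i).
\end{proof}

By (H1), any two values which suffice for a given $A$ must satisfy the
ellipticity bounds of $A$. So their ratio cannot be improved by more than a
dimensional factor. In particular, let $A=\kappa\Id+\Psi$ with $\kappa>0$ and a
bounded skew field $\Psi$. Then \eqref{heat} reads
\[
\partial_ty+v\cdot\nabla y-\kappa\Delta y=f,\qquad
v_i=\textstyle\sum_j\partial_j\Psi_{ij},\qquad\dv v=0 .
\]
One sequence of two-valued conductivities reproduces this equation for all data
simultaneously. The contrast needed for H-convergence is of the order
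$1+\operatorname{ess\,sup}\|\Psi\|^2/\kappa^2$.

Now consider $n$ temperatures which share one controlled conductivity:
\begin{equation}\label{P}
\left.
\begin{array}{ll}
\text{Minimize}&\displaystyle\int_0^T\!\!\int_\varOmega\varphi(t,x,y,b)\dd x\dd t\\[3mm]
\text{subject to}&\partial_ty_i-\dv\big(O\Lambda(b)O^\top\nabla y_i\big)=f_i
\ \text{ in }Q,\quad i=1,\dots,n,\\[1mm]
&y=0\ \text{ on }I\times\partial\varOmega,\qquad y(0)=y_0,\\[1mm]
&(b,O):Q\to B\times O(d)\ \text{ measurable}.
\end{array}\right\}
\end{equation}
Here $f$ and $y_0$ are square integrable, and $\varphi$ is continuous with
$|\varphi|\le c(1+|y|^2)$. The relaxed controls are the fields $(\nu,A):Q\to\G$.
The matrix $A$ replaces the conductivity, and $\int_B\varphi\dd\nu$ replaces
$\varphi$. H-convergence implies strong convergence of the states in $L^2(Q)$, by
the Aubin--Lions lemma. By Lemma~\ref{lem-closure}(i), the relaxed problem
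therefore has a solution, and its minimum is the infimum of \eqref{P}.

The two-stage scheme would use $\HH$ in place of $\G$. By Theorem~\ref{main} it
has all the correct symmetric parts. Nevertheless it can fail to give existence,
however small the contrast is.

\begin{proposition}[Mixing in time is not enough]\label{prop-gap}
Let $d\ge2$ and $n=2$, and let the materials be two distinct isotropic
conductors. There are smooth $f$, $y_0$ and $z$ such that, for
$\varphi=|y-z(x)|^2$, the infimum of \eqref{P} is zero, but no bounded, uniformly
elliptic, symmetric field of conductivities attains it.
\end{proposition}

\begin{proof}
Take equal proportions $\nu$. By Corollary~\ref{cor-two}, $\HH_\nu$ contains an
interval $[a,a']$ with numbers $a<a'$. By Example~\ref{ex-wave} and
Lemma~\ref{lem-closure}, $\G_\nu$ then contains a matrix $A^1$ with
$A^1_{21}\ne A^1_{12}$.

Choose $\zeta\in C_c^\infty(\varOmega;[0,1])$, not identically zero, and
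$z_1,z_2\in C_c^\infty(\varOmega)$ with $z_i=x_i$ near the support of $\zeta$. The
field $A=A^1_\sy+\zeta A^1_\sk$ has values in $\G_\nu$, by Theorem~\ref{main} and
convexity. Put $f_i=-\dv(A\nabla z_i)$ and $y_0=z$. The state belonging to $A$ is
$y=z$, so the infimum is zero. If a symmetric field produced the same state,
testing the two equations by $z_2$ and $z_1$ would give
$\int_\varOmega(f_1z_2-f_2z_1)\dd x=0$. But this integral equals
$(A^1_{21}-A^1_{12})\int_\varOmega\zeta\dd x\ne0$.
\end{proof}

\section{A case with an exact description}\label{sec-exact}

Let all symmetric materials between the numbers $0<\alpha<\beta$ be available,
with no constraint on the proportions. Put $K=[\alpha,\beta]$ and
$\omega=\sqrt{\alpha\beta}$. For real $E,J\in\R^{d\times n}$ define the Hermitian
$n\times n$ matrix
\[
\QQ(E,J):=(\alpha+\beta)(E^\top J)_\sy-(J-{\rm i}\omega E)^*(J-{\rm i}\omega E).
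\]
The construction below adds oscillations in a direction orthogonal to the
existing fields. This idea is borrowed from Nash's work on isometric embeddings
\cite{Nas}.

\begin{proposition}[Exact action on $n$ gradients]\label{prop-exact}
If $J=AE$ for some $A\in\G(K)$, then $\QQ(E,J)\ge0$. If $d\ge2n+1$, the converse
holds as well.
\end{proposition}

\begin{proof}
For $S\in K$ we have $\QQ(E,SE)=E^\top(S-\alpha)(\beta-S)E\ge0$. For a compatible
pair, Lemma~\ref{lem-basic}(i) and Jensen's inequality give
$\QQ(\av E,\av J)\ge\av{\QQ(E,J)}$. Applied to the cell problem, this proves the
first assertion.

For the converse we show that $F_K(E,J)=0$. Suppose first that $\QQ(E,J)=0$. The
imaginary part says that $E^\top J$ is symmetric. The real part then says that
$(J-\alpha E)^\top(\beta E-J)=0$. Let $\Pi$ be the orthogonal projection onto the
range of $J-\alpha E$. Then $(\beta-\alpha)\Pi E=J-\alpha E$, so $J=SE$ with
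$S=\alpha+(\beta-\alpha)\Pi\in K$. Thus $F_K$ vanishes where $\QQ$ does.

Next let $(E,J)$ be arbitrary and let $\ell\in\mathbb C^{1\times n}$. Since
$d>2n$, there is a unit vector $e\in\R^d$ orthogonal to all columns of $E$ and
$J$. Put
\begin{equation}\label{step}
E_\phi=E+e\,{\rm Re}({\rm e}^{{\rm i}\phi}\ell),\qquad
J_\phi=J+\omega\,e\,{\rm Im}({\rm e}^{{\rm i}\phi}\ell).
\end{equation}
With $\phi=e\cdot x+\omega t$, this pair is compatible; take
$w={\rm Im}({\rm e}^{{\rm i}\phi}\ell)$. By \eqref{jensen}, $F_K(E,J)$ is at most
the mean of $F_K(E_\phi,J_\phi)$ over $\phi\in(0,2\pi)$. By orthogonality,
\begin{align}
\QQ(E_\phi,J_\phi)&=\QQ(E,J)-\omega^2\ell^*\ell
+\tfrac12(\alpha+\beta)\,\omega\,{\rm Im}({\rm e}^{2{\rm i}\phi}\ell^\top\ell),
\label{Qstep}\\
\omega^2|E_\phi|^2+|J_\phi|^2&=\omega^2|E|^2+|J|^2+\omega^2|\ell|^2 .\label{norm}
\end{align}

If $\QQ(E,J)\ge0$, write $\QQ(E,J)=\omega^2\sum_{j=1}^n\ell_j^*\ell_j$. Given
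$k\in\mathbb N$, perform the step \eqref{step} $nk$ times, using each row
$\ell_j/\sqrt k$ exactly $k$ times. Take independent, uniformly distributed
phases, and choose $e$ as a Borel function of the current pair. Let $(E_k,J_k)$
be the random pair so obtained. Then
\[
F_K(E,J)\le\mathbb E\,F_K(E_k,J_k).
\]
By \eqref{norm}, the pairs $(E_k,J_k)$ stay in a fixed compact set. By
\eqref{Qstep}, $\QQ(E_k,J_k)$ is a sum of $nk$ independent centred terms of size
$O(1/k)$, so it tends to zero in probability. The continuous function $F_K$
vanishes on the zero set of $\QQ$. Hence $\mathbb E\,F_K(E_k,J_k)\to0$, and
$F_K(E,J)=0$.
\end{proof}

For this family of materials, $d\ge2n+1$ and a cost independent of $b$,
measurable selection thus turns the relaxed state equations of \eqref{P} into the
explicit system $\partial_ty-\dv J=f$, $\QQ(\nabla y,J)\ge0$.

\begin{corollary}[The largest skew part]\label{cor-sharp}
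In every dimension, each $A\in\G([\alpha,\beta])$ satisfies
\[
\|A_\sk\|\le\tfrac12\big(\sqrt\beta-\sqrt\alpha\big)^2 .
\]
If $d\ge5$, equality holds for some $A\in\G([\alpha,\beta])$.
\end{corollary}

\begin{proof}
Let $\zeta\in\mathbb C^d$ be a unit vector with
$A_\sk\zeta=-{\rm i}\|A_\sk\|\zeta$, and put $s=\zeta^*A_\sy\zeta$. From
$\QQ(\Id,A)\ge0$ we get
\begin{equation}\label{lens}
s^2+(\|A_\sk\|+\omega)^2=|\zeta^*(A-{\rm i}\omega)\zeta|^2
\le|(A-{\rm i}\omega)\zeta|^2\le(\alpha+\beta)\,s .
\end{equation}
With $c=\frac12(\alpha+\beta)$, this gives $\|A_\sk\|\le h:=c-\omega$, which is
the stated bound. For $d\ge5$, take $n=2$, $E=(e_1,e_2)$ and $J=E(c\Id+hR)$. The
eigenvalues of $\QQ(E,J)$ are $c^2-(h\pm\omega)^2\ge0$. By
Proposition~\ref{prop-exact}, some $A\in\G(K)$ has the upper left block
$c\Id+hR$, and so $\|A_\sk\|\ge h$.
\end{proof}

\begin{remark}[{\sl A constant is unavoidable}]
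Apply \eqref{lens} to $A=\Id+hR$ with $\alpha=1/C_*$ and $\beta=C_*(1+h^2)$, and
let $h\to\infty$. This shows that any constant for which
Proposition~\ref{prop-skew} holds is at least $4$. We do not know the best
constant, nor the largest skew part in dimensions $2$, $3$ and $4$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{All} G.~Allaire, {\it Shape Optimization by the Homogenization Method},
Springer, New York, 2002.

\bibitem{AV} N.~Antoni\'c, M.~Vrdoljak, Parabolic H-convergence and
small-amplitude homogenization, {\it Appl. Anal.} 88 (2009), 1493--1508.

\bibitem{ABM} S.~Armstrong, A.~Bordas, J.-C.~Mourrat, Quantitative stochastic
homogenization and regularity theory of parabolic equations, {\it Anal. PDE} 11
(2018), 1945--2014.

\bibitem{BLP} A.~Bensoussan, J.-L.~Lions, G.~Papanicolaou, {\it Asymptotic
Analysis for Periodic Structures}, North-Holland, Amsterdam, 1978.

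\bibitem{CP} W.\,T.~Cardwell, R.\,L.~Parsons, Average permeabilities of
heterogeneous oil sands, {\it Trans. AIME} 160 (1945), 34--42.

\bibitem{CS} F.~Colombini, S.~Spagnolo, Sur la convergence de solutions
d'\'equations paraboliques, {\it J. Math. Pures Appl.} 56 (1977), 263--305.

\bibitem{Dir} A counterexample to the global $L^2$ Dirichlet estimate for
parabolic equations with symmetric coefficients, preprint, arXiv:2612.14813.

\bibitem{DM} A.~Dall'Aglio, F.~Murat, A corrector result for H-converging
parabolic problems with time-dependent coefficients, {\it Ann. Scuola Norm. Sup.
Pisa} 25 (1997), 329--373.

\bibitem{FP} A.~Fannjiang, G.~Papanicolaou, Convection enhanced diffusion for
periodic flows, {\it SIAM J. Appl. Math.} 54 (1994), 333--408.

\bibitem{Lau} A.~Lau, Coarse-graining and quantitative stochastic homogenization
of parabolic equations in high contrast, preprint, arXiv:2604.07528.

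\bibitem{Lou} H.~Lou, Optimality conditions for semilinear parabolic equations
with controls in leading term, {\it ESAIM Control Optim. Calc. Var.} 17 (2011),
975--994.

\bibitem{Lur} K.\,A.~Lurie, G-closures of material sets in space-time and
perspectives of dynamic control in the coefficients of linear hyperbolic
equations, {\it Control Cybernet.} 27 (1998), no.~2.

\bibitem{LC} K.\,A.~Lurie, A.\,V.~Cherkaev, Exact estimates of the conductivity
of a binary mixture of isotropic materials, {\it Proc. Roy. Soc. Edinburgh A} 104
(1986), 21--38.

\bibitem{MS} A.~Marino, S.~Spagnolo, Un tipo di approssimazione dell'operatore
$\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$, {\it Ann. Scuola Norm.
Sup. Pisa} 23 (1969), 657--673.

\bibitem{Mil} G.\,W.~Milton, On characterizing the set of possible effective
tensors of composites: the variational method and the translation method,
{\it Comm. Pure Appl. Math.} 43 (1990), 63--125.

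\bibitem{MPP} A.~M\"unch, P.~Pedregal, F.~Periago, Relaxation of an optimal
design problem for the heat equation, {\it J. Math. Pures Appl.} 89 (2008),
225--247.

\bibitem{MT} F.~Murat, L.~Tartar, Calculus of variations and homogenization, in
{\it Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser,
Boston, 1997, 139--173.

\bibitem{Nas} J.~Nash, $C^1$ isometric imbeddings, {\it Ann. of Math.} 60 (1954),
383--396.

\bibitem{Rai} U.~Raitums, On the local representation of G-closure, {\it Arch.
Ration. Mech. Anal.} 158 (2001), 213--234.

\bibitem{Rou} T.~Roub\'\i\v cek, Fine metrizable convex relaxations of parabolic
optimal control problems, {\it SIAM J. Control Optim.} 59 (2021), 1293--1311.

\bibitem{Spa} S.~Spagnolo, Sulla convergenza di soluzioni di equazioni
paraboliche ed ellittiche, {\it Ann. Scuola Norm. Sup. Pisa} 22 (1968), 571--597.

\bibitem{Tou} M.~Touboul, B.~Lombard, R.~Assier, S.~Guenneau, R.~Craster,
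Propagation and non-reciprocity in time-modulated diffusion through the lens of
high-order homogenization, arXiv:2407.08456.

\bibitem{ZKO} V.\,V.~Zhikov, S.\,M.~Kozlov, O.\,A.~Oleinik, G-convergence of
parabolic operators, {\it Russian Math. Surveys} 36 (1981), no.~1, 9--60.

\end{thebibliography}

\end{document}
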